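# Greed is Fine up to One: Sparse Zeros of Hilbert Operators in Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Orthogonal Matching Pursuit (OMP) as a method for finding a $k$-sparse zero of a non-linear operator that need not be a gradient. Dupé (2015) proved its consistency under a *restricted diagonal deviation property* in the inf-norm, with constant $\alpha<1/2$. We show that every $\alpha<1$ suffices if the deviation is measured in any $\ell_p$ norm with $p<\infty$, on supports of polynomial size. OMP then finds the zero exactly, in a number of steps polynomial in $k$ and independent of the dimension. The operator need not be monotone or Lipschitz. For $p=2$ and a fixed diagonal, the worst-case number of steps is $\Theta(k^{\pi/(2\arccos\alpha)})$. The guarantees are stable under perturbations, weak selection and inexact steps.

## 1. Introduction

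Guarantees for OMP are of two kinds. The first kind excludes wrong selections. For least squares it includes the exact recovery condition (Tropp, 2004) and the sharp restricted isometry condition $\delta_{k+1}<1/\sqrt{k+1}$ (Mo, 2015). Dupé (2015) obtained such a guarantee for zeros of non-linear operators. In the Euclidean norm, guarantees of this kind require a deviation of order $k^{-1/2}$.

The second kind tolerates wrong selections and bounds their number. Zhang (2011) proved that $O(k)$ steps suffice for convex objectives with a bounded restricted condition number. Foucart (2013), Livshitz & Temlyakov (2014) and Cohen et al. (2017) gave extensions and simpler proofs. All these arguments follow the decrease of an objective function.

A general operator has no such function. Lee et al. (2013), for non-symmetric linear systems, and Dupé & Anthoine (2020), for non-linear operators, proved guarantees with constants independent of $k$ for methods that prune their support, such as CoSaMP. To our knowledge, no such guarantee was available for OMP itself.

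**Main results** We formulate the restricted diagonal deviation property (RDDP) in $\ell_p$, with constant $\alpha$, and prove exact recovery in three regimes. The number $\tau=\tau(p,\alpha)$ is defined in (2).

| Regime | Number of steps | Sharpness |
|---|---|---|
| $1\le p\le\infty$, $\tau k^{1/p}<1$ | $k$ | optimal threshold |
| $1\le p<\infty$, any $\alpha<1$ | polynomial in $k$ | false for $p=\infty$, $\alpha>1/2$ |
| $p=2$, fixed diagonal, any $\alpha<1$ | $O(k^{\pi/(2\arccos\alpha)})$ | optimal order for every $\alpha$ |

At $p=\infty$, the first regime gives the theorems of Dupé (2015). The other two regimes and the matching lower bound are our main contribution. For instance, in the third regime the worst case is $\Theta(k^{3/2})$ steps at $\alpha=1/2$, and $\Theta(k^2)$ at $\alpha=1/\sqrt2$.

**Motivations** Operators that are not gradients arise in estimating equations, saddle point problems and oblique pursuits. Our results show that OMP still works for them, and quantify the cost of having no objective function.

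**Outline of the paper** Section 2 recalls the algorithm. Section 3 proves the guarantees and the lower bounds. Section 4 treats weak and inexact steps, then approximate zeros. Section 5 gives examples and comparisons.

**Notations** The space $\mathcal H$ is a real or complex Hilbert space with a countable orthonormal basis indexed by $\mathcal I$. We write $x(i)$ for the coordinates of $x$, $\|x\|_p$ for their $\ell_p$ norm, and $\|x\|=\|x\|_2$. For $\mathcal S\subseteq\mathcal I$, the subspace $\mathcal H_{\mathcal S}$ consists of the vectors supported in $\mathcal S$, and $x_{|\mathcal S}$ is the projection of $x$ onto it.

## 2. Non-linear orthogonal matching pursuit

Let $\mathbf T:\mathcal H\to\mathcal H$. The problem is
$$\min_{x\in\mathcal H}\|x\|_0\quad\text{s.t.}\quad \mathbf T(x)=0. \tag{P}$$
We fix a solution $\hat x$, with support $\mathcal O$ of cardinality $1\le k<\infty$. The proofs use only that $\mathbf T(\hat x)=0$. The algorithm of Dupé (2015) is run on $\mathbf T$, or on a perturbed version $\mathbf U=\mathbf T+e$.

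**Algorithm 1** (input: an operator $\mathbf U$ and a tolerance $\varepsilon\ge0$). Set $x^0=0$ and $\mathcal S^0=\emptyset$. For $t=0,1,\dots$:

1. If $\|\mathbf U(x^t)\|_\infty\le\varepsilon$, stop and return $x^t$.
2. Choose $j^{t+1}\notin\mathcal S^t$ maximizing $|\mathbf U(x^t)(j)|$, and set $\mathcal S^{t+1}=\mathcal S^t\cup\{j^{t+1}\}$.
3. Find $x^{t+1}\in\mathcal H_{\mathcal S^{t+1}}$ with $\mathbf U(x^{t+1})_{|\mathcal S^{t+1}}=0$.

**Well-definiteness** Our theorems concern any run in which step 3 can be carried out, with ties broken arbitrarily. For continuous $\mathbf T$, Proposition 3 shows that this step is solvable when $e=0$. For general $e$, it provides the inexact solutions allowed in Section 4.1.

## 3. Consistency results

### 3.1. Restricted diagonal deviation property

Fix $1\le p\le\infty$, $0<\alpha<1$ and an integer $m\ge0$. A set $\mathcal V$ is *admissible* if $\mathcal O\subseteq\mathcal V\subseteq\mathcal I$ and $|\mathcal V\setminus\mathcal O|\le m$.

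**Definition 1.** *The operator $\mathbf T$ has the $\ell_p$-RDDP of order $m$ on $\mathcal O$, with constant $\alpha$, if the following holds. For every admissible $\mathcal V$ and all $x,y\in\mathcal H_{\mathcal V}$, there is a diagonal operator $\mathbf D_{xy}$, with diagonal entries of modulus at least $1$, such that*
$$\big\|(\mathbf T(x)-\mathbf T(y)-\mathbf D_{xy}(x-y))_{|\mathcal V\cup\{j\}}\big\|_p\le\alpha\|x-y\|_p\qquad\text{for all } j\in\mathcal I. \tag{1}$$
*The property is* uniform *if a single diagonal $\mathbf D$ works for all $\mathcal V,x,y$.*

The case $p=\infty$, $m=0$ is the definition of Dupé (2015). Euclidean versions, including a uniform one, appear in Dupé & Anthoine (2020). With $1/p+1/q=1$, put
$$\tau=\frac{\alpha}{(1-\alpha^q)^{1/q}}\qquad(\tau=\alpha\text{ if }p=1). \tag{2}$$
We assume Definition 1 throughout Sections 3.1–3.3.

**Lemma 2.** *Let $\mathcal V$ be admissible, $\mathcal S\subseteq\mathcal V$, $x,y\in\mathcal H_{\mathcal S}$ and $j\in\mathcal I$. Then $\Delta=\mathbf T(x)-\mathbf T(y)$ satisfies*
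$$(1-\alpha)\|x-y\|_p\le\|\Delta_{|\mathcal S}\|_p,\qquad \|\Delta_{|(\mathcal V\cup\{j\})\setminus\mathcal S}\|_p\le\min\{\alpha\|x-y\|_p,\ \tau\|\Delta_{|\mathcal S}\|_p\}.$$

*Proof.* Let $u=\|\Delta_{|\mathcal S}-\mathbf D_{xy}(x-y)\|_p$ and $v=\|\Delta_{|(\mathcal V\cup\{j\})\setminus\mathcal S}\|_p$. Then
$$\|(u,v)\|_p\le\alpha\|x-y\|_p,\qquad \|x-y\|_p\le\|\Delta_{|\mathcal S}\|_p+u.$$
This gives the two bounds not involving $\tau$. The vector $(\alpha,\alpha/\tau)$ has $\ell_q$ norm $1$, so Hölder's inequality gives $\alpha u+(\alpha/\tau)v\le\alpha\|\Delta_{|\mathcal S}\|_p+\alpha u$. This is the remaining bound. □

**Proposition 3.** *If $\mathbf T$ is continuous and $\mathcal S$ is contained in an admissible set, there is exactly one $y\in\mathcal H_{\mathcal S}$ with $\mathbf T(y)_{|\mathcal S}=0$.*

*Proof.* By Lemma 2, the continuous map $y\mapsto\mathbf T(y)_{|\mathcal S}$ on the finite-dimensional space $\mathcal H_{\mathcal S}$ is injective and has closed range. Its range is open by invariance of domain, so it is onto. □

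### 3.2. Non-noisy case

We consider three regimes.

**(H1)** $m=0$ and $\tau k^{1/p}<1$.

**(H2)** $p<\infty$ and $m=\lceil Ck^{1/\lambda}\rceil$, where
$$\theta=\Big(\frac{1-\alpha}{1+\alpha}\Big)^p,\qquad \lambda=\log_2(1+\theta),\qquad A=\frac{2}{\theta(1-\alpha)^p}. \tag{3}$$

**(H3)** $p=2$, the property is uniform, and $m=\lceil Ck^{1/\lambda}\rceil$, where
$$\lambda=\frac2\pi\arccos\alpha,\qquad A=\frac{840}{\alpha^2(1-\alpha)}. \tag{4}$$

In (H2) and (H3) we have $0<\lambda<1$, and we take
$$B=\frac{6}{(1-\alpha)^2},\qquad C=3\big(A(32B^2)^p\big)^{1/\lambda}.$$
These constants depend only on $p$ and $\alpha$. We have not tried to make them small.

**Theorem 4.** *Let $\mathbf T$ have the $\ell_p$-RDDP of order $m$ on $\mathcal O$ with constant $\alpha<1$. Run Algorithm 1 on $\mathbf T$ with $\varepsilon=0$. Under (H1), it returns $\hat x$ after $k$ steps. Under (H2) or (H3), it returns $\hat x$ after fewer than $Ck^{1/\lambda}$ steps.*

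The proof needs four lemmas. They hold for $p<\infty$ and any order $m\ge1$.

A *chain* consists of sets $\mathcal S^t=\{j^1,\dots,j^t\}$ of distinct indices, and vectors $y^t\in\mathcal H_{\mathcal S^t}$ with $\mathbf T(y^t)_{|\mathcal S^t}=0$, for $0\le t\le m$. Given a chain, put
$$\mathcal V=\mathcal O\cup\mathcal S^m,\qquad r^t=\mathbf T(y^t)_{|\mathcal V},\qquad R_t=\|r^t\|_p,\qquad \mu_t=|r^t(j^{t+1})|\quad(t<m).$$
The following estimate replaces the decrease of an objective function:
$$\sum_{t=s}^{s+n-1}\mu_t^p\le A\,n^{1-\lambda}R_s^p\qquad(0\le s<s+n\le m). \tag{5}$$

In both proofs of (5) we shift time so that $s=0$; the set $\mathcal S^0$ may then be non-empty. We also *freeze* the chain: $(\mathcal S^t,y^t,r^t)$ is redefined as its value at $0$ for $t<0$, and as its value at $n$ for $t>n$.

**Lemma 5.** *Every chain satisfies (5) with the constants (3).*

*Proof.* Let $s<t$ be integers and apply (1) to $y^t,y^s$. Both residuals vanish on $\mathcal S^s$. Hence this set contributes at least $\|(y^t-y^s)_{|\mathcal S^s}\|_p^p$ to the $p$-th power of the left side, and $\alpha^p$ times that quantity to the right side. Removing these contributions gives
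$$\|(r^s+\mathbf D_{y^ty^s}y^t)_{|\mathcal S^t\setminus\mathcal S^s}\|_p^p+\|(r^t-r^s)_{|\mathcal V\setminus\mathcal S^t}\|_p^p\le\alpha^p\|y^t_{|\mathcal S^t\setminus\mathcal S^s}\|_p^p.$$
Consequently,
$$\|r^t_{|\mathcal E}\|_p\le\|r^s_{|\mathcal E}\|_p+\alpha\|y^t_{|\mathcal S^t\setminus\mathcal S^s}\|_p\qquad(\mathcal E\subseteq\mathcal V\setminus\mathcal S^t), \tag{6}$$
$$\|y^t_{|\mathcal E}\|_p\le\|r^s_{|\mathcal E}\|_p+\alpha\|y^t_{|\mathcal S^t\setminus\mathcal S^s}\|_p\qquad(\mathcal E\subseteq\mathcal S^t\setminus\mathcal S^s). \tag{7}$$

We follow the residual of each index before its selection, and its coefficient afterwards. For $l\ge1$, set
$$f(l)=\sum_{u=1}^n|r^{u-l}(j^u)|^p,\qquad g(l)=\sum_{u=1}^n|y^{u+l-1}(j^u)|^p.$$
Fix $h\ge1$ and define $a,a',b,b'\ge0$ by
$$a^p=\sum_{l=1}^hf(l),\quad a'^p=\sum_{l=h+1}^{2h}f(l),\quad b^p=\sum_{l=1}^hg(l),\quad b'^p=\sum_{l=h+1}^{2h}g(l).$$

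Apply (6) with $s=t-h$ and $\mathcal E=\{j^u:t<u\le t+h\}$. Apply (7) with $s=t-2h$ and $\mathcal E=\{j^u:t-h<u\le t\}$. In both sets $u$ is restricted to $\{1,\dots,n\}$. Taking $\ell_p$ norms over $t\in\mathbb Z$ gives, respectively,
$$a\le a'+\alpha b,\qquad b\le a'+\alpha(b+b').$$
Thus $(1-\alpha)b\le a'+\alpha b'$ and $(1-\alpha)a\le a'+\alpha^2b'$. Coordinatewise, this reads
$$(1-\alpha)(a,\alpha b)\le(a',\alpha^2b')+\alpha(\alpha b',a').$$
It follows that $(1-\alpha)\|(a,\alpha b)\|_p\le(1+\alpha)\|(a',\alpha b')\|_p$. In terms of $\Phi(h)=\sum_{l\le h}(f(l)+\alpha^pg(l))$, we have proved
$$\Phi(2h)-\Phi(h)\ge\theta\,\Phi(h).$$
In particular, $\Phi(h)\ge h^\lambda f(1)$ whenever $h$ is a power of two.

Choose such an $h$ with $n\le h<2n$. For $l\ge n$, freezing gives $f(l)\le R_0^p$, and (7) gives
$$g(l)=\|y^n_{|\mathcal S^n\setminus\mathcal S^0}\|_p^p\le(1-\alpha)^{-p}R_0^p.$$
Since $(1-\alpha)^p+\alpha^p\le1$, we obtain
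$$\theta h^\lambda f(1)\le\Phi(2h)-\Phi(h)\le h(1-\alpha)^{-p}R_0^p.$$
As $f(1)=\sum_{t=0}^{n-1}\mu_t^p$, this proves (5). □

In the uniform Euclidean case, Fourier analysis gives the best exponent.

**Lemma 6.** *If $p=2$ and the property is uniform, every chain satisfies (5) with the constants (4).*

*Proof.* Regard $\mathcal H_{\mathcal V}$ as a real Hilbert space. Put $\omega=\sqrt{1-\alpha^2}$ and
$$X_t=\omega\mathbf D(y^t-y^0),\qquad Y_t=r^t,\qquad Z_t=(X_t,Y_t).$$
Define the quadratic form
$$\Gamma(X,Y)=\omega(\|X\|^2+\|Y\|^2)-2\langle X,Y\rangle.$$
By (1), $\|r^t-r^s-\mathbf D(y^t-y^s)\|\le\alpha\|\mathbf D(y^t-y^s)\|$. Squaring gives the first relation below. The second holds because the supports are disjoint:
$$\Gamma(Z_t-Z_s)\le0\quad\text{for all }s,t,\qquad \langle X_u,Y_t\rangle=0\quad\text{for }u\le t. \tag{8}$$
Taking $s=0$ gives $\omega\|Z_t-Z_0\|^2\le-2\langle X_t,Y_0\rangle\le2R_0\|Z_t-Z_0\|$. Hence $\|Z_t\|\le3R_0/\omega$, and
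$$0\le\Gamma(Z_t)=\omega\|Z_t\|^2\le9R_0^2/\omega.$$

**Localization.** Let $\chi_t=e^{-|t|/n}$. Then $\sum_t\chi_t^2=\coth(1/n)\le2n$ and $\chi_{t\pm h}\ge\chi_h\chi_t$. Every quadratic form satisfies
$$\Gamma(\chi Z-\chi'Z')=\chi\chi'\Gamma(Z-Z')+(\chi-\chi')\big(\chi\Gamma(Z)-\chi'\Gamma(Z')\big).$$
Using (8), we get for $h\ge1$
$$\begin{aligned}\sum_t\Gamma(\chi_{t+h}Z_{t+h}-\chi_tZ_t)&\le\sum_t\chi_t(2\chi_t-\chi_{t-h}-\chi_{t+h})\Gamma(Z_t)\\&\le2(1-\chi_h)\,\frac{18nR_0^2}{\omega}.\end{aligned} \tag{9}$$

For $z=e^{i\xi}$, define $\hat X=\sum_t\chi_tX_tz^t$ and $\hat Y=\sum_t\chi_tY_tz^t$ in the complexified space. Put
$$Q=\|\hat X\|^2+\|\hat Y\|^2,\qquad P=\langle\hat X,\hat Y\rangle=\sum_{u>t}\chi_u\chi_t\langle X_u,Y_t\rangle z^{u-t}.$$
These series converge absolutely, and $2|P|\le Q$. By Parseval's identity, the left side of (9) equals $\int|1-z^h|^2(\omega Q-2\operatorname{Re}P)$, where $\int$ is the mean over the unit circle.

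**Averaging over $h$.** There are summable weights $w_h\ge0$ such that
$$|1-z|^\lambda=\sum_{h\ge1}w_h|1-z^h|^2. \tag{10}$$
Indeed, the binomial series gives $(1-\cos\xi)^{\lambda/2}=\sum_{l\ge1}c_l(1-\cos^l\xi)$ with $c_l\ge0$ and $\sum c_l=1$. Moreover, $\cos^l\xi$ is a convex combination of the functions $\cos h\xi$, $0\le h\le l$.

For $0<|\xi|\le\pi$, the principal branch satisfies $(1-z)^\lambda=|1-z|^\lambda e^{i\phi}$ with $|\phi|=\lambda(\pi-|\xi|)/2$. Since $\cos(\lambda\pi/2)=\alpha$, concavity of the cosine gives
$$\cos\phi-\alpha\ge(1-\alpha)\frac{|\xi|}{\pi}\ge(1-\alpha)\frac{|1-z|}{\pi}. \tag{11}$$
In particular, $\alpha|1-z|^\lambda\le\operatorname{Re}(1-z)^\lambda$. Take Poisson integrals at the point $e^{-1/n}$ and use (10). This gives
$$\alpha\sum_h2w_h(1-\chi_h)\le(1-e^{-1/n})^\lambda\le n^{-\lambda}.$$
Summing (9) with the weights $w_h$ therefore yields
$$L:=\int|1-z|^\lambda(\omega Q-2\operatorname{Re}P)\le\frac{18}{\alpha\omega}\,n^{1-\lambda}R_0^2. \tag{12}$$

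**Lower bound for $L$.** The series $P$ contains only positive powers of $z$, so $\int(1-z)^\lambda P=0$. Hence
$$2\int|1-z|^\lambda\operatorname{Re}P=2\operatorname{Re}\int|1-z|^\lambda(1-\alpha e^{i\phi})P\le\int|1-z|^\lambda|1-\alpha e^{i\phi}|\,Q.$$
By (11),
$$|1-\alpha e^{i\phi}|=\sqrt{\omega^2-2\alpha(\cos\phi-\alpha)}\le\omega-\frac{\alpha(1-\alpha)}{\pi\omega}|1-z|.$$
Since $|1-z|^{1+\lambda}\ge|1-z|^2/2$, Parseval's identity gives
$$L\ge\frac{\alpha(1-\alpha)}{2\pi\omega}\sum_t\|\chi_{t+1}Y_{t+1}-\chi_tY_t\|^2.$$
For $0\le t<n$, the coordinate $j^{t+1}$ of the vector in this sum has modulus $\chi_t\mu_t\ge\mu_t/e$. Combining this with (12) proves (5), because $36\pi e^2<840$. □

The next lemma shows that a large drop of the residual requires selecting correct indices that carry a fixed share of it.

**Lemma 7.** *Let $\bar x\in\mathcal H_{\mathcal O}$ satisfy $\|\mathbf T(\bar x)_{|\mathcal V}\|_p\le\nu$. For $0\le s\le t\le m$,*
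$$R_s\le B\big(\|r^s_{|\mathcal O}\|_p+\nu\big),\qquad R_s\le B\big(R_t+\|r^s_{|\mathcal O\cap\mathcal S^t}\|_p+\nu\big).$$

*Proof.* Put $d_s=\|y^s-\bar x\|_p$. Lemma 2 with $\mathcal S=\mathcal O\cup\mathcal S^s$ gives
$$(1-\alpha)d_s\le\|r^s_{|\mathcal O}\|_p+\nu,\qquad \|r^s_{|\mathcal V\setminus\mathcal O}\|_p\le\alpha d_s+\nu. \tag{13}$$
The first claim follows.

Let $a=\|r^s_{|\mathcal O\cap\mathcal S^t}\|_p$ and $\Sigma=R_t+a+\nu$. By (13) at time $t$, $d_t\le\Sigma/(1-\alpha)$. By (1), the restriction of $y^s-\bar x$ to $\mathcal S^s\cup(\mathcal O\cap\mathcal S^t)$ has norm at most $a+\nu+\alpha d_s$. The rest of this vector is $-\bar x_{|\mathcal O\setminus\mathcal S^t}$, which has norm at most $d_t$. Thus $d_s\le2\Sigma/(1-\alpha)^2$.

Lemma 2 applied to $y^s,y^t$ gives $\|r^s_{|\mathcal O\setminus\mathcal S^t}\|_p\le R_t+\alpha(d_s+d_t)$. Adding the bounds on $\mathcal O\cap\mathcal S^t$, $\mathcal O\setminus\mathcal S^t$ and $\mathcal V\setminus\mathcal O$, we get $R_s\le\Sigma+2d_s+d_t\le B\Sigma$. □

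**Lemma 8.** *In the setting of Lemma 7, assume (5) and let $\beta>0$. If $R_t>4B\nu$ and $\mu_t\ge\beta\|r^t_{|\mathcal O}\|_\infty$ for all $t<m$, then*
$$m\le2\big(A(16B^2/\beta)^p\,k\big)^{1/\lambda}.$$

*Proof.* Let $\eta=1/(4B)$ and $t_0=0$. Let $t_{i+1}$ be the first $t\in(t_i,m)$ with $R_t\le\eta R_{t_i}$, or $m$ if there is none. The construction ends at some $t_\ell=m$. For $0\le i<\ell$, define
$$\mathcal G_i=\begin{cases}\mathcal O\cap(\mathcal S^{t_{i+2}}\setminus\mathcal S^{t_i})&\text{if }i\le\ell-3,\\ \mathcal O\setminus\mathcal S^{t_i}&\text{otherwise.}\end{cases}$$
Each index of $\mathcal O$ belongs to at most two of these sets.

Let $t_i\le t<t_{i+1}$. Then $R_t>\eta R_{t_i}$ and $\nu<\eta R_t$. If $i\le\ell-3$, we also have $R_{t_{i+2}}\le\eta^2R_{t_i}<\eta R_t$, and we apply the second bound of Lemma 7 to the times $t,t_{i+2}$. Otherwise we apply the first bound. As $r^t$ vanishes on $\mathcal S^{t_i}$, both cases give
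$$\|r^t_{|\mathcal G_i}\|_p\ge2\eta R_t\ge\eta^2R_{t_i}.$$
Hence $|\mathcal G_i|\,\mu_t^p\ge(\beta\eta^2R_{t_i})^p$. Summing over the block and using (5), we obtain
$$(t_{i+1}-t_i)^\lambda\le A(16B^2/\beta)^p|\mathcal G_i|.$$
The claim follows from $\sum_i|\mathcal G_i|^{1/\lambda}\le k^{1/\lambda-1}\sum_i|\mathcal G_i|\le2k^{1/\lambda}$. □

*Proof of Theorem 4.* Assume (H1), $\mathcal S^t\subseteq\mathcal O$ and $\mathbf T(x^t)\ne0$. For $j\notin\mathcal O$, Lemma 2 applied to $x^t,\hat x$ gives
$$|\mathbf T(x^t)(j)|\le\tau k^{1/p}\|\mathbf T(x^t)\|_\infty<\|\mathbf T(x^t)\|_\infty.$$
So every selected index is in $\mathcal O$, and the algorithm stops within $k$ steps.

Under (H2) or (H3), suppose that it performs $m$ steps. Its iterates form a chain satisfying the assumptions of Lemma 8 with $\bar x=\hat x$, $\nu=0$ and $\beta=1$. This contradicts the choice of $m$.

In all cases the algorithm stops with $\mathbf T(x^t)=0$ and $\mathcal O\cup\mathcal S^t$ admissible. Lemma 2 then gives $x^t=\hat x$. □

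### 3.3. Noisy case

Let $\mathbf U=\mathbf T+e$, where
$$\|e(x)_{|\mathcal F}\|_p\le\rho\quad\text{for all }x\text{ and all }\mathcal F\text{ with }|\mathcal F\setminus\mathcal O|\le m+1. \tag{14}$$
No regularity is required of $e$, so $\mathbf U$ itself need not have the RDDP.

**Theorem 9.** *Assume (14) and one of the following:*

- *(H1) holds and $\varepsilon\ge(1+\tau)\rho/(1-\tau k^{1/p})$;*
- *(H2) or (H3) holds, $\mathbf T$ is continuous, and $\varepsilon\ge3(1+\tau)\rho$.*

*Put $E=(k^{1/p}\varepsilon+\rho)/(1-\alpha)$. Then Algorithm 1, run on $\mathbf U$, stops at some step $t$, and:*

*(C1) $\mathcal S^t\subseteq\mathcal O$ under (H1), and $t<Ck^{1/\lambda}$ under (H2) or (H3);*

*(C2) $\|x^t-\hat x\|_p\le E$;*

*(C3) if $|\hat x(i)|>2E$ for all $i\in\mathcal O$, then $\mathcal O=\{i:|x^t(i)|>E\}$.*

*Proof.* Write $M_t=\|\mathbf U(x^t)\|_\infty$. Under (H1), suppose that $\mathcal S^t\subseteq\mathcal O$ and that an index outside $\mathcal O$ is selected. By Lemma 2,
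$$M_t\le\rho+\tau\|\mathbf T(x^t)_{|\mathcal O}\|_p\le\rho+\tau(\rho+k^{1/p}M_t).$$
Then $M_t\le\varepsilon$, so the algorithm would already have stopped.

Under (H2) or (H3), suppose that $m$ indices are selected. Proposition 3 gives a chain $(y^t)$ for $\mathbf T$ on the same sets $\mathcal S^t$. For $t<m$ we have $\|(\mathbf T(x^t)-\mathbf T(y^t))_{|\mathcal S^t}\|_p\le\rho$. By Lemma 2, the coordinates of $\mathbf U(x^t)$ and $r^t$ on $\mathcal V$ therefore differ by at most $(1+\tau)\rho<M_t/3$. Hence
$$\mu_t\ge\tfrac23M_t>0,\qquad \|r^t\|_\infty\le\tfrac43M_t.$$
Lemma 8 with $\bar x=\hat x$, $\nu=0$ and $\beta=1/2$ gives $m\le\frac23Ck^{1/\lambda}$, a contradiction. This proves (C1).

At the stopping time, Lemma 2 gives
$$(1-\alpha)\|x^t-\hat x\|_p\le\|\mathbf T(x^t)_{|\mathcal O\cup\mathcal S^t}\|_p\le k^{1/p}\varepsilon+\rho.$$
This is (C2), and (C3) follows from it. □

### 3.4. Lower bounds

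The exponent in (H3) cannot be improved, even for affine operators.

**Theorem 10.** *Let $1<p<\infty$ and $0<\alpha<1$. For every $k$, there is an affine operator $\mathbf T$ on a finite-dimensional real space, with a $k$-sparse zero, such that*
$$\|\mathbf T(x)-\mathbf T(y)-(x-y)\|_p\le\alpha\|x-y\|_p\quad\text{for all }x,y, \tag{15}$$
*and Algorithm 1 with $\varepsilon=0$ needs at least $c_{p,\alpha}k^{1/\lambda}$ steps, where $c_{p,\alpha}>0$. For $p=2$, one can take $\lambda=\frac2\pi\arccos\alpha$. For general $p$, one can take $\lambda=1-b_p\alpha$, with $b_p\in(0,1)$ depending only on $p$.*

*Proof.* **A Cauchy matrix.** For $0<\gamma<1/2$, put $\sigma=\sin(\pi\gamma)/\pi$ and
$$W_{uj}=\frac{\sigma}{j-u+\gamma}\qquad(u,j\in\mathbb Z).$$
We first choose $\gamma<1/p$ and $c>0$ such that $\|cW-\mathbf I\|_{\ell_p\to\ell_p}\le\alpha$.

The numbers $\sigma/(d+\gamma)$, $d\in\mathbb Z$, are the Fourier coefficients of $e^{i\gamma(\pi-\xi)}$ on $(0,2\pi)$. For $p=2$, take $\gamma=\frac1\pi\arcsin\alpha$ and $c=\sqrt{1-\alpha^2}$. Then $|ce^{i\gamma(\pi-\xi)}-1|\le\alpha$ on this interval, as required.

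For general $p$, write $W-\mathbf I=(\sigma/\gamma-1)\mathbf I+\sigma(H+K)$. Here $H$ is the discrete Hilbert transform, with kernel $1/d$ for $d\ne0$. It is bounded on $\ell_p$ by M. Riesz's theorem. The kernel of $K$ is $1/(d+\gamma)-1/d$ for $d\neq0$, and its $\ell_1$ norm is bounded uniformly in $\gamma$. Thus $\|W-\mathbf I\|_{\ell_p\to\ell_p}\le K_p\gamma$ for some constant $K_p\ge2p$. Take $c=1$ and $\gamma=\alpha/K_p$.

In both cases $\lambda=1-p\gamma$ has the stated form.

**The operator.** Let $n$ be the largest integer strictly below $(\lambda(c\sigma/2)^pk)^{1/\lambda}$. It suffices to force $n$ wrong selections, since at least $n+1$ steps are then needed. If $n=0$, take $\mathbf T(x)=x-\hat x$. Assume now that $n\ge1$.

With $(e_j)$ the canonical basis of $\ell_p(\mathbb Z)$, set
$$v=\sum_{l=1}^nl^{-\gamma}e_{1-l},\qquad b=k^{-1/p}\|v\|_p.$$
Since $\|v\|_p^p\le n^\lambda/\lambda$, we have $b<c\sigma/2$.

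Let $\mathcal I$ be the disjoint union of $\{1,\dots,n\}$ and a set $\mathcal O$ of size $k$. Let $\hat x$ equal $b$ on $\mathcal O$ and $0$ elsewhere. Define
$$Jx=\sum_{j=1}^nx(j)e_j+\Big(\frac1{kb}\sum_{i\in\mathcal O}x(i)\Big)v.$$
Then $J\hat x=v$, and $\|Jx\|_p\le\|x\|_p$ by Jensen's inequality. Let $\mathbf T(x)$ equal $cWJ(x-\hat x)$ on $\{1,\dots,n\}$, and $x-\hat x$ on $\mathcal O$. The vector on the left of (15) is a restriction of $(cW-\mathbf I)J(x-y)$, so (15) holds.

**The run.** Suppose that $\mathcal S^t=\{1,\dots,t\}$ with $0\le t<n$. For $1\le u\le n$ we have $\mathbf T(x^t)(u)=c\sigma F(u)$, where
$$F(u)=\sum_{l=1}^n\frac{l^{-\gamma}}{u+l-1-\gamma}-\sum_{j=1}^t\frac{x^t(j)}{u-j-\gamma}.$$
By Lemma 2, the equations $F(1)=\dots=F(t)=0$ determine the coefficients $x^t(j)$ uniquely. It follows that
$$F(u)=\Big(\prod_{j=1}^t\frac{u-j}{u-j-\gamma}\Big)\sum_{l=1}^n\frac{l^{-\gamma}}{u+l-1-\gamma}\prod_{j=1}^t\frac{l-1+j}{l-1+j-\gamma}. \tag{16}$$
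Indeed, the right side is a rational function that vanishes at infinity and at $1,\dots,t$. It has residue $l^{-\gamma}$ at each simple pole $1-l+\gamma$. Its other poles are simple and lie among the points $j+\gamma$, $1\le j\le t$. Its partial fraction expansion therefore has the required form.

By (16), $F$ is positive and strictly decreasing for $u\ge t+1$. At $u=t+1$, the first product is
$$\prod_{i=1}^t(1-\gamma/i)^{-1}\ge\exp\Big(\gamma\sum_{i=1}^t\frac1i\Big)\ge(t+1)^\gamma.$$
Each of the first $t+1$ terms of the sum is at least $\frac12(t+1)^{-\gamma-1}$. Hence $F(t+1)\ge1/2$.

The coordinates of $\mathbf T(x^t)$ on $\mathcal O$ have modulus $b<c\sigma/2$, so $t+1$ is the unique maximizer. By induction, the first $n$ selections all lie outside $\mathcal O$. □

The threshold in (H1) is also sharp, and the restriction $p<\infty$ in (H2) is necessary.

**Proposition 11.** *If $\tau k^{1/p}>1$, there is an affine operator satisfying (15), with a $k$-sparse zero, for which the first selection is wrong. If $p=\infty$ and $\alpha>1/2$, the number of wrong selections can be arbitrarily large, even for $k=1$.*

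*Proof.* Let $\hat x$ be the indicator of $\mathcal O$, and set
$$\mathbf T(x)=x-\hat x+\Big(\frac1k\sum_{i\in\mathcal O}x(i)-1\Big)w.$$
Here $w$ equals $-\alpha^q$ on $\mathcal O$, and $\tau k^{1/p}(1-\alpha^q)$ at one further index, with the convention $\alpha^\infty=0$. Then $\|w\|_p=\alpha k^{1/p}$, which gives (15).

The coordinates of $\mathbf T(0)$ on $\mathcal O$ have modulus $1-\alpha^q$, so the further index is selected. For $p=\infty$, we may give $w$ the value $\alpha$ at any finite number of further indices without changing its norm. If $\alpha>1-\alpha$, all of them are selected before any index of $\mathcal O$. □

## 4. Extensions

### 4.1. Weak selection and inexact steps

Let $0<\beta\le1$ and $\rho_0\ge0$. As in Dupé (2015), we now allow any $j^{t+1}\notin\mathcal S^t$ with
$$|\mathbf U(x^t)(j^{t+1})|\ge\beta\sup_{j\notin\mathcal S^t}|\mathbf U(x^t)(j)|.$$
The algorithm stops if the left side is at most $\varepsilon$, or if no index remains. In step 3 we require only $\|\mathbf U(x^{t+1})_{|\mathcal S^{t+1}}\|_p\le\rho_0$. For continuous $\mathbf T$ and $\rho_0\ge\rho$, Proposition 3 provides such a vector.

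**Theorem 12.** *Theorem 9 holds for this algorithm after the following changes: $\rho$ becomes $\rho+\rho_0$ in $E$ and in the conditions on $\varepsilon$, $k^{1/p}$ becomes $k^{1/p}/\beta$ (also in (H1)), and $C$ becomes $C\beta^{-p/\lambda}$.*

*Proof.* Repeat the proof of Theorem 9 with $g^t=\mathbf U(x^t)_{|\mathcal I\setminus\mathcal S^t}$ in place of $\mathbf U(x^t)$, and with $M_t=|g^t(j^{t+1})|$. The vector $g^t$ vanishes on $\mathcal S^t$. The difference $g^t-\mathbf T(x^t)$ satisfies the bound in (14) with $\rho+\rho_0$, and $\|g^t\|_\infty\le M_t/\beta$. This gives the case (H1) and the error bound. Under (H2) or (H3) we obtain $\mu_t\ge\frac23M_t$ and $\|r^t\|_\infty\le\frac4{3\beta}M_t$, so Lemma 8 applies with $\beta/2$. □

### 4.2. Approximate zeros

If the operator given to the algorithm has the RDDP itself, no exact sparse zero is needed, and the factor $k^{1/p}$ disappears from the error. Here $\mathcal O$ is any set of $k$ indices.

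**Theorem 13.** *Let $\mathbf T$ satisfy (H2) or (H3) on $\mathcal O$. Let $\bar x\in\mathcal H_{\mathcal O}$ satisfy $\|\mathbf T(\bar x)_{|\mathcal V}\|_p\le\nu$ for every admissible $\mathcal V$. Run Algorithm 1 on $\mathbf T$ with $\varepsilon=0$, until it stops or completes $m$ steps. Its last iterate $x$ satisfies*
$$\|x-\bar x\|_p\le\frac{4B(1+\tau)+1}{1-\alpha}\,\nu.$$

*Proof.* If the algorithm stops, then $\mathbf T(x)=0$ and Lemma 2 gives the bound. Otherwise the iterates form a chain, and Lemma 8 shows that $R_t\le4B\nu$ for some $t<m$. Lemma 2 applied to $x^m,x^t$ gives $R_m\le(1+\tau)R_t$. We conclude by (13). □

## 5. Discussion

### 5.1. The restricted diagonal deviation property

For $p=\infty$, (H1) reads $\alpha<1/2$, and the bound on the tolerance in Theorem 9 is $\rho/(1-2\alpha)$. These are the conditions of Theorems 5 and 6 of Dupé (2015). His Theorem 6 assumes the RDDP for $\mathbf U$. It follows by applying Theorem 9 to $\mathbf U-\mathbf U(\hat x)$ with a constant perturbation, and Lemma 2 for its two distance bounds. In this case our proof of $\mathcal S^t\subseteq\mathcal O$ also applies to infinite $\mathcal O$. For $p=2$, (H1) reads $\alpha<1/\sqrt{k+1}$, the threshold of Mo (2015).

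Regimes (H2) and (H3) remove the smallness condition. In exchange, they require the property on larger supports, which the algorithm may now visit.

As an example on $\mathbb R^d$, take $\mathbf T(x)=(\psi_i(x(i)))_i+\mathbf E(x)$, where $|\psi_i(a)-\psi_i(b)|\ge|a-b|$ and $\mathbf E$ is $\alpha$-Lipschitz in $\ell_p$. This operator has the $\ell_p$-RDDP of every order. With $\psi_i(a)=\pm(a+a^3)$ and mixed signs, it is neither monotone nor Lipschitz.

### 5.2. Links with oblique pursuits

For $\mathbf T(x)=\tilde\Psi^*(\Psi x-y)$, Algorithm 1 is the oblique matching pursuit of Lee et al. (2013). Their restricted biorthogonality constant $\theta_s$ is the largest spectral norm of an $s\times s$ principal submatrix of $\tilde\Psi^*\Psi-\mathbf I$. Hence $\theta_{k+m+1}\le\alpha$ implies (H3) on every support of size $k$.

For each $\eta>0$, this algorithm therefore recovers all $k$-sparse vectors in $O(k^{1+\eta})$ steps, under a bound on $\theta_{O(k^{1+\eta})}$ that depends only on $\eta$. By Proposition 11, a guarantee excluding wrong selections requires a constant of order $k^{-1/2}$.

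### 5.3. Links with (Zhang, 2011) and with quasi-orthogonality

For gradients of convex functions, Zhang's $O(k)$ bound is smaller than ours, and we do not improve it. Theorem 10 shows that it cannot extend to general operators, however small $\alpha$ is. Theorem 13 is the counterpart of his stability estimate. The division into stages in Lemma 8 is inspired by his argument and by that of Cohen et al. (2017).

Estimate (5) is a form of the *relaxed quasi-orthogonality* introduced by Feischl (2022) for adaptive finite elements. That property bounds the sum of $n$ squared Galerkin increments by $O(n^{1-\delta})$ times the squared initial error, for some $\delta>0$. Gantumur (2026) gave a dyadic proof for linear problems, together with examples of power growth. Feischl & Niederkofler (2026) established it for strongly monotone Lipschitz operators. Lemma 5 uses the coordinate structure to dispense with monotonicity, Lipschitz continuity and the Hilbert norm. Lemma 6 gives the exponent that matches Theorem 10.

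Some of our tools are classical. Subtracting an analytic function from a weight, as in Lemma 6, goes back to Helson & Szegő (1960). The localization identity there is a discrete form of the IMS formula. The matrix $W$ is the standard Toeplitz matrix with a Fisher–Hartwig jump (Böttcher & Silbermann, 2006).

## 6. Conclusion

For every finite $p$, a restricted diagonal deviation below $1$ lets OMP find a sparse zero in polynomially many steps, with no objective function. The barrier $1/2$ is specific to the inf-norm. For $p=2$ and a fixed diagonal, the worst-case number of steps has exact order $k^{\pi/(2\arccos\alpha)}$. For other $p\in(1,\infty)$, or for a varying diagonal, Theorems 4 and 10 show that the optimal exponent is $1+\Theta_p(\alpha)$ as $\alpha\to0$. Its exact value remains open.
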